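# Optimal Covariance Steering in Discrete Time: A Short Proof of the Liu–Rapakoulias–Tsiotras Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Rapakoulias, and Tsiotras proved that finite-horizon covariance steering with a quadratic cost has a unique optimal control, given by coupled Riccati and Lyapunov difference equations. Their theorem assumes invertible state matrices, controllability, a range condition on the noise, a positive definite initial covariance, and a target covariance strictly above that of the last noise term. We give a short, self-contained proof under the same hypotheses. First, we show that the Lagrange dual function is smooth wherever it is finite. Then, one explicit family of controls shows that this function attains its maximum, and stationarity at the maximizer gives the coupled equations. The same argument replaces the range condition and the bound on the target by a necessary and sufficient condition for these equations to have a solution with the required positivity.

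**Index Terms:** Covariance steering, Lagrange dual function, Riccati difference equation.

## I. Introduction

Covariance control treats the dispersion of the state of a stochastic system as a design specification. The subject began with the assignment of stationary covariances by feedback [1]. The finite-horizon problem was later studied in continuous time in [2], [3] and in discrete time in, among others, [4], [5].

The basic existence and uniqueness theorem in discrete time is due to Liu, Rapakoulias, and Tsiotras [6, Theorem 1]. They show that the map from the initial value of a Riccati equation to the terminal covariance is a homeomorphism. To do so, they describe its domain through a symplectic transition matrix, compute its Jacobian, track eigenvalues near the boundary of the domain, and apply Hadamard's global inverse function theorem. The argument draws on five appendices and on lemmas from [7]. It is the only proof of the whole theorem that we know.

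A second line of work relaxes the problem to a semidefinite program and deduces from the KKT conditions that the relaxation is exact [6, Section IV], [8], [9]. For an exact terminal constraint this uses Slater's condition, which [6] obtains from the description of reachable covariances in [7].

The ideas used here also have precedents. Goldshtein and Tsiotras [5] identified the multiplier of the terminal constraint with the terminal weight of a linear-quadratic problem, and controlled each noise term separately. They left the existence of the multiplier open. Covariance duality for linear-quadratic control is developed in [10]. Closest in method is Briat [11, Theorem 4.3], who maximizes a dual function of the terminal weight to steer matrix-valued systems, assuming feasibility and a constraint qualification. Replacing a topological existence proof by an interior extremum of a dual function follows the work of Byrnes, Gusev, and Lindquist on covariance extension [12].

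The contribution of this paper is a proof of [6, Theorem 1] that needs only completion of squares and the existence of a maximum on a compact set. Two explicit controls do the main work. The first shows that the dual function equals $-\infty$ whenever the Riccati recursion loses positivity (Proposition 2), which removes all boundary analysis. The second shows that the dual function tends to $-\infty$ at infinity (Proposition 3). No inverse function theorem, strong duality theorem, or reachability theorem is invoked. As a by-product, for controllable systems with invertible state matrices and positive definite initial covariance, we determine exactly which targets are attained by this Riccati construction (Theorem 2).

Section II states the problem, and Section III contains the entire proof. Section IV gives the extension, which Section V applies to an example.

## II. Problem Formulation

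The system is

$$x_{k+1}=A_kx_k+B_ku_k+D_kw_k,\qquad k=0,1,\ldots,N-1,\tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^p$, and $w_k\in\mathbb R^q$. The noise $w_k$ has mean zero and covariance $I_q$, and is independent of the past. We use only that it is uncorrelated with every square-integrable function of $x_0,\ldots,x_k$. Nothing is assumed to be Gaussian. The boundary conditions are

$$\mathbb E[x_0]=\bar\mu_0,\quad \operatorname{Cov}(x_0)=\bar\Sigma_0\succ0,\qquad \mathbb E[x_N]=\bar\mu_N,\quad \operatorname{Cov}(x_N)=\bar\Sigma_N.\tag{2}$$

The condition $\bar\Sigma_0\succ0$ is in force throughout.

For a sequence of square matrices $F_k$, put $\Phi_F(k,\ell)\triangleq F_{k-1}\cdots F_\ell$ when $\ell<k$, and $\Phi_F(k,k)\triangleq I_n$. The reachability Gramians are

$$G(N,k)\triangleq\sum_{j=k}^{N-1}\Phi_A(N,j+1)B_jB_j^{\mathsf T}\Phi_A(N,j+1)^{\mathsf T}.$$

The assumptions are those of [6].

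**Assumption 1.** Every $A_k$ is invertible.

**Assumption 2.** $G(N,0)\succ0$.

**Assumption 3.** $\operatorname{range}\Phi_A(N,k)D_{k-1}\subseteq\operatorname{range}G(N,k)$ for $k=1,\ldots,N-1$.

A *control* is a sequence $u=(u_0,\ldots,u_{N-1})$ in which $u_k$ is a square-integrable function of $x_0,\ldots,x_k$. By (1) and induction, this is the same as a square-integrable function of $x_0,D_0w_0,\ldots,D_{k-1}w_{k-1}$. The controls therefore form a vector space $\mathcal U$. A control is *admissible* if (2) holds. Its cost is

$$J(u)\triangleq\sum_{k=0}^{N-1}\mathbb E\big[x_k^{\mathsf T}Q_kx_k+u_k^{\mathsf T}R_ku_k\big],\qquad Q_k\succeq0,\quad R_k\succ0.\tag{3}$$

Square integrability is no restriction, since any other input has infinite cost.

**Optimal Covariance Steering Problem:** Minimize $J$ over all admissible controls, linear or not.

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, with the trace inner product and the Frobenius norm $\|\cdot\|$. Also, $|v|_S^2\triangleq v^{\mathsf T}Sv$, and $M^+$ is the Moore–Penrose inverse of $M$.

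## III. Existence and Uniqueness of the Optimal Control

**Theorem 1** ([6, Theorem 1]). *Suppose that Assumptions 1–3 hold, that $\bar\Sigma_0\succ0$, and that $\bar\Sigma_N\succ D_{N-1}D_{N-1}^{\mathsf T}$. Then the coupled equations*

$$\Pi_k=Q_k+A_k^{\mathsf T}\Pi_{k+1}\bar A_k,\tag{4a}$$

$$\Sigma_{k+1}=\bar A_k\Sigma_k\bar A_k^{\mathsf T}+D_kD_k^{\mathsf T},\tag{4b}$$

$$\Sigma_0=\bar\Sigma_0,\qquad\Sigma_N=\bar\Sigma_N,\tag{4c}$$

*where $\bar A_k\triangleq(I_n+B_kR_k^{-1}B_k^{\mathsf T}\Pi_{k+1})^{-1}A_k$, have exactly one solution in symmetric matrices such that*

$$S_k\triangleq R_k+B_k^{\mathsf T}\Pi_{k+1}B_k\succ0,\qquad k=0,\ldots,N-1.\tag{5}$$

*For this solution, let*

$$K_k\triangleq-S_k^{-1}B_k^{\mathsf T}\Pi_{k+1}A_k,\qquad H_k\triangleq\Phi_{\bar A}(N,k+1)B_k,\qquad \bar G\triangleq\sum_{k=0}^{N-1}H_kS_k^{-1}H_k^{\mathsf T}.$$

*Then $\bar G\succ0$, and the covariance steering problem has an almost surely unique optimal control, namely*

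$$u_k^*=K_kx_k+S_k^{-1}H_k^{\mathsf T}\lambda,\qquad \lambda\triangleq\bar G^{-1}\big(\bar\mu_N-\Phi_{\bar A}(N,0)\bar\mu_0\big).\tag{6}$$

We call a symmetric solution of (4) *regular* if it satisfies (5), which is Property 1 of [6].

**Remark 1.** The statement in [6] speaks of the unique solution of (4) and then asserts (5). The uniqueness proved there is uniqueness among regular solutions [6, Theorem 2 and Proposition 5], and the statement must be read this way. Indeed, take scalar data with $N=1$, $A_0=B_0=R_0=\bar\Sigma_0=\bar\Sigma_1=1$, and $Q_0=D_0=0$. Both $(\Pi_0,\Pi_1)=(0,0)$ and $(2,-2)$ solve (4), and the second has $S_0=-1$.

Section III-A shows that a regular solution yields the optimal control. Section III-B relates (5) to the dual function. Section III-C shows that there is exactly one regular solution.

### A. Candidate Optimal Control

This step is the usual completion of squares, as in [2], [6]. Let Assumption 1 hold, and let $\Pi_{k+1}\in\mathbb S^n$ be such that $S_k\succ0$. The definition of $K_k$ can be written as

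$$R_kK_k+B_k^{\mathsf T}\Pi_{k+1}(A_k+B_kK_k)=0.\tag{7}$$

Hence $(I_n+B_kR_k^{-1}B_k^{\mathsf T}\Pi_{k+1})(A_k+B_kK_k)=A_k$, and both factors on the left are invertible. Thus $\bar A_k$ is well defined and invertible, and

$$\bar A_k=A_k+B_kK_k.$$

Equation (4a) becomes $\Pi_k=Q_k+A_k^{\mathsf T}\Pi_{k+1}A_k-K_k^{\mathsf T}S_kK_k$, so $\Pi_k$ is symmetric. Substituting (1) and expanding gives, for every $u\in\mathcal U$,

$$\begin{aligned}&\mathbb E\big[x_k^{\mathsf T}Q_kx_k+u_k^{\mathsf T}R_ku_k+x_{k+1}^{\mathsf T}\Pi_{k+1}x_{k+1}\big]\\&\qquad=\mathbb E\big[x_k^{\mathsf T}\Pi_kx_k\big]+\operatorname{trace}(\Pi_{k+1}D_kD_k^{\mathsf T})+\mathbb E|u_k-K_kx_k|_{S_k}^2.\end{aligned}\tag{8}$$

If (4a) and (5) hold for all $k$, these identities sum to

$$J(u)+\mathbb E\big[x_N^{\mathsf T}\Pi_Nx_N\big]=\mathbb E\big[x_0^{\mathsf T}\Pi_0x_0\big]+\sum_{k=0}^{N-1}\Big(\operatorname{trace}(\Pi_{k+1}D_kD_k^{\mathsf T})+\mathbb E|u_k-K_kx_k|_{S_k}^2\Big).\tag{9}$$

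**Proposition 1.** *Let Assumptions 1 and 2 hold. For any regular solution of (4), $\bar G\succ0$, and (6) is the almost surely unique optimal control.*

*Proof.* For $u\in\mathcal U$, put $e_k\triangleq u_k-K_kx_k$. Then $x_{k+1}=\bar A_kx_k+B_ke_k+D_kw_k$, so

$$\mathbb E[x_N]=\Phi_{\bar A}(N,0)\bar\mu_0+\sum_kH_k\mathbb E[e_k].\tag{10}$$

By Assumption 2, the left side can be given any value in $\mathbb R^n$. Thus $[H_0\ \cdots\ H_{N-1}]$ has rank $n$, and $\bar G\succ0$.

The control (6) has $e_k^*=S_k^{-1}H_k^{\mathsf T}\lambda$. Its terminal mean is $\bar\mu_N$ by (10). Since $e_k^*$ is deterministic, its state covariance obeys (4b). Hence $u^*$ is admissible.

For any admissible $u$, (10) gives

$$\sum_k\mathbb E\big[(e_k^*)^{\mathsf T}S_k(e_k-e_k^*)\big]=\lambda^{\mathsf T}\sum_kH_k\big(\mathbb E[e_k]-e_k^*\big)=0.$$

Moreover, $\mathbb E[x_N^{\mathsf T}\Pi_Nx_N]$ is fixed by (2). Therefore (9) yields

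$$J(u)-J(u^*)=\sum_k\mathbb E|e_k-e_k^*|_{S_k}^2\ge0.$$

Equality forces $u_k=K_kx_k+e_k^*$ almost surely for every $k$. By induction on $k$, this gives $u=u^*$ almost surely. ∎

### B. Riccati Difference Equation and the Dual Function

The means do not appear in (4) or (5). To study these equations we may therefore center $x_0$ and take $\bar\mu_0=\bar\mu_N=0$, as we do in Propositions 2–4. For $P\in\mathbb S^n$, define

$$\mathcal L(u,P)\triangleq J(u)+\operatorname{trace}\Big(P\big(\mathbb E[x_Nx_N^{\mathsf T}]-\bar\Sigma_N\big)\Big),\qquad g(P)\triangleq\inf_{u\in\mathcal U}\mathcal L(u,P)\in[-\infty,\infty).$$

The infimum is over all controls, admissible or not.

Starting from $\Pi_N=P$, run (4a) backward for as long as $S_k\succ0$. Let $\Omega$ be the set of $P\in\mathbb S^n$ for which all $N$ steps succeed. Each step is a smooth map defined under a strict inequality. Hence $\Omega$ is open, and every $\Pi_k$ is a smooth function of $P\in\Omega$.

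**Proposition 2.** *Let Assumption 1 hold.*

*i) For $P\in\Omega$, the feedback $u_k=K_kx_k$ attains $g(P)$. The function $g$ is smooth on $\Omega$.*

*ii) For $P\notin\Omega$, $g(P)=-\infty$.*

*Proof.* i) By (9), this feedback is a minimizer, and

$$g(P)=\operatorname{trace}(\Pi_0\bar\Sigma_0)+\sum_k\operatorname{trace}(\Pi_{k+1}D_kD_k^{\mathsf T})-\operatorname{trace}(P\bar\Sigma_N).$$

ii) Suppose the recursion stops at step $\ell$. Then $S_k\succ0$ for $k>\ell$, while $\eta^{\mathsf T}S_\ell\eta\le0$ for some $\eta\ne0$. Since $R_\ell\succ0$, we must have $\Pi_{\ell+1}B_\ell\eta\ne0$. Since $A_\ell$ is invertible,

$$a\triangleq A_\ell^{\mathsf T}\Pi_{\ell+1}B_\ell\eta\ne0.$$

For $t>0$, apply the control

$$u_k=0\quad(k<\ell),\qquad u_\ell=-t\,(a^{\mathsf T}x_\ell)\,\eta,\qquad u_k=K_kx_k\quad(k>\ell).$$

The states $x_0,\ldots,x_\ell$ do not depend on $t$. Summing (8) over $k>\ell$ gives, with constants $c_1,c_2$ independent of $t$,

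$$\begin{aligned}\mathcal L(u,P)&=c_1+\mathbb E\big[u_\ell^{\mathsf T}R_\ell u_\ell+x_{\ell+1}^{\mathsf T}\Pi_{\ell+1}x_{\ell+1}\big]\\&=c_2+\mathbb E\big[u_\ell^{\mathsf T}S_\ell u_\ell+2u_\ell^{\mathsf T}B_\ell^{\mathsf T}\Pi_{\ell+1}A_\ell x_\ell\big]\\&\le c_2-2t\,\mathbb E\big[(a^{\mathsf T}x_\ell)^2\big].\end{aligned}$$

The last expectation is positive, because $\mathbb E[x_\ell x_\ell^{\mathsf T}]\succeq\Phi_A(\ell,0)\bar\Sigma_0\Phi_A(\ell,0)^{\mathsf T}\succ0$. Now let $t\to\infty$. ∎

**Remark 2.** Proposition 2 is in substance a case of the solvability criteria for indefinite linear-quadratic problems [13], [14]. In general those criteria allow a singular $S_k\succeq0$. Invertibility of $A_k$ excludes this, by the same mechanism that makes the semidefinite relaxation exact in [6], [8], [9]. The consequence needed here is that the set where $g$ is finite is open.

### C. Solution of the Coupled Equations

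**Proposition 3.** *Let Assumptions 2 and 3 hold, and let $\bar\Sigma_N\succ D_{N-1}D_{N-1}^{\mathsf T}$. There are constants $c$ and $\varepsilon>0$ such that*

$$g(P)\le c-\varepsilon\|P\|\qquad\text{for all nonzero }P\in\mathbb S^n.\tag{11}$$

*Proof.* For $L\in\mathbb R^{n\times n}$, define a control $u^L$ by

$$u_j^L\triangleq B_j^{\mathsf T}\Phi_A(N,j+1)^{\mathsf T}\Big[G(N,0)^{-1}\big(L-\Phi_A(N,0)\big)x_0-\sum_{k=1}^{j}G(N,k)^+\Phi_A(N,k)D_{k-1}w_{k-1}\Big].\tag{12}$$

Insert it into

$$x_N=\Phi_A(N,0)x_0+\sum_{j=0}^{N-1}\Phi_A(N,j+1)B_ju_j+\sum_{k=1}^{N}\Phi_A(N,k)D_{k-1}w_{k-1}.$$

For $1\le k\le N-1$, the coefficient of $w_{k-1}$ is $\big(I_n-G(N,k)G(N,k)^+\big)\Phi_A(N,k)D_{k-1}$, which vanishes by Assumption 3. Thus

$$x_N=Lx_0+D_{N-1}w_{N-1}.$$

Let $Z\triangleq\bar\Sigma_N-D_{N-1}D_{N-1}^{\mathsf T}$, and let $\varepsilon>0$ be its smallest eigenvalue. Given $P\ne0$, choose

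$$L=\big(Z-\varepsilon P/\|P\|\big)^{1/2}\,\bar\Sigma_0^{-1/2}.$$

Then $\mathbb E[x_Nx_N^{\mathsf T}]=\bar\Sigma_N-\varepsilon P/\|P\|$, so

$$g(P)\le\mathcal L(u^L,P)=J(u^L)-\varepsilon\|P\|.$$

As $P$ varies, $L$ stays in a bounded set. Since $J(u^L)$ is a polynomial in the entries of $L$, it stays bounded as well. ∎

**Proposition 4.** *If Assumptions 1 and 2 and the bound (11) hold, then (4) has exactly one regular solution.*

*Proof.* (Existence) The function $g$ is an infimum of continuous functions of $P$, so it is upper semicontinuous. Also $g(0)\ge0$, since $J\ge0$. By (11), the nonempty closed set $\{g\ge0\}$ is bounded. Hence $g$ attains its global maximum at some $P^*$, and $g(P^*)\ge0$. By Proposition 2, $P^*$ lies in the open set $\Omega$, where $g$ is smooth. Thus $\nabla g(P^*)=0$.

Let $\Pi_k$ solve (4a) with $\Pi_N=P^*$, and let $\hat u$ be the feedback $\hat u_k=K_kx_k$. Its states have mean zero, and their covariances $\Sigma_k$ obey (4b) with $\Sigma_0=\bar\Sigma_0$. With $\hat u$ held fixed, the function $P\mapsto\mathcal L(\hat u,P)-g(P)$ is nonnegative and vanishes at $P^*$. Its gradient at $P^*$ is therefore zero, that is,

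$$\Sigma_N-\bar\Sigma_N=\nabla g(P^*)=0.$$

This is the remaining condition in (4c).

(Uniqueness) Let $(\Pi_k,\Sigma_k)$ and $(\Pi_k',\Sigma_k')$ be regular solutions. Since the means are zero, Proposition 1 shows that the feedbacks with gains $K_k$ and $K_k'$ generate the same optimal process. Thus $\Sigma_k=\Sigma_k'$ and $(K_k-K_k')x_k=0$ almost surely. By (4b) and the invertibility of $\bar A_k$, every $\Sigma_k$ is positive definite. Hence $K_k=K_k'$ and $\bar A_k=\bar A_k'$.

Put $\Delta_k\triangleq\Pi_k-\Pi_k'$. Subtracting the two versions of (7) gives $B_k^{\mathsf T}\Delta_{k+1}\bar A_k=0$, so $\Delta_{k+1}B_k=0$. Subtracting the two versions of (4a) then gives $\Delta_k=A_k^{\mathsf T}\Delta_{k+1}A_k$. Consequently,

$$0=\Delta_{k+1}B_k=\Phi_A(N,k+1)^{\mathsf T}\Delta_N\Phi_A(N,k+1)B_k,\qquad k=0,\ldots,N-1.$$

The first factor on the right is invertible, so $\Delta_NG(N,0)=0$. By Assumption 2, $\Delta_N=0$, and hence every $\Delta_k$ is zero. ∎

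*Proof of Theorem 1.* Propositions 3 and 4 give exactly one regular solution of (4). Proposition 1, applied with the original means, gives the remaining assertions. ∎

## IV. Solvability Without the Range Condition

Assumption 3 and the lower bound on $\bar\Sigma_N$ were used only to obtain (11). They can be replaced by an exact condition.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\bar\Sigma_0\succ0$, and let $\bar\Sigma_N\in\mathbb S^n$. Then (4) has a regular solution if and only if some control achieves $\operatorname{Cov}(x_N)\prec\bar\Sigma_N$. In that case, all conclusions of Theorem 1 hold.*

*Proof.* Centering $x_0$ and the control changes no covariance, so for the equivalence we may take all means to be zero. For any $M\in\mathbb R^{n\times n}$, adding $B_j^{\mathsf T}\Phi_A(N,j+1)^{\mathsf T}G(N,0)^{-1}Mx_0$ to each random vector $u_j$ adds $Mx_0$ to $x_N$.

(Sufficiency) Let $x_N^\circ$ be a terminal state with $\operatorname{Cov}(x_N^\circ)\prec\bar\Sigma_N$. Write $x_N^\circ=L^\circ x_0+\xi$, where $L^\circ\triangleq\mathbb E[x_N^\circ x_0^{\mathsf T}]\bar\Sigma_0^{-1}$. Then $\xi$ is uncorrelated with $x_0$, and $\operatorname{Cov}(\xi)\preceq\operatorname{Cov}(x_N^\circ)$. Taking $M=L-L^\circ$ gives controls, affine in $L$, for which $x_N=Lx_0+\xi$. The proof of Proposition 3 now yields (11), with $Z=\bar\Sigma_N-\operatorname{Cov}(\xi)\succ0$. Propositions 4 and 1 then give all conclusions of Theorem 1.

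(Necessity) Given a regular solution, the feedback $u_k=K_kx_k$ produces $x_N=\Phi_{\bar A}(N,0)x_0+\xi$, where $\xi$ is linear in the noise and so is uncorrelated with $x_0$. Taking $M=-\Phi_{\bar A}(N,0)$ gives a control with terminal covariance

$$\bar\Sigma_N-\Phi_{\bar A}(N,0)\bar\Sigma_0\Phi_{\bar A}(N,0)^{\mathsf T}\prec\bar\Sigma_N.$$

The inequality is strict because every $\bar A_k$ is invertible. ∎

## V. Numerical Example

The example solved numerically in [6, Section V] has $N=30$, $\bar\Sigma_0\succ0$, and

$$A=\begin{bmatrix}1&0.2\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0.02\\0.2\end{bmatrix},\quad D=\begin{bmatrix}0.4&0\\0.4&0.6\end{bmatrix},\quad\bar\Sigma_N=\begin{bmatrix}0.5&-0.4\\-0.4&2\end{bmatrix}.$$

Assumption 3 fails at $k=N-1$, since $AD$ has rank two and $G(N,N-1)=BB^{\mathsf T}$ has rank one. Theorem 1 therefore does not apply.

However, $A$ and $[B\ \ AB]$ are invertible, so $G(N,k)\succ0$ for $k\le N-2$. Use (12) with $L=0$, but replace the $w_{N-2}$ term of $u_{N-1}$ by $-[5\ \ 3]\,w_{N-2}$. This is a control because $D$ is invertible. It gives

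$$x_N=\begin{bmatrix}0.38&0.06\\-0.6&0\end{bmatrix}w_{N-2}+Dw_{N-1},\qquad\bar\Sigma_N-\operatorname{Cov}(x_N)=\begin{bmatrix}0.192&-0.332\\-0.332&1.12\end{bmatrix}\succ0.$$

By Theorem 2, the example has a unique optimal control, and it is given by (6).

## VI. Concluding Remarks

Under the hypotheses of [6], the missing boundary value $\Pi_N$ of the Riccati equation is the maximizer of the dual function $g$. Controllability, the range condition, and the bound on the target make $g$ attain its maximum. Invertibility of the state matrices and of the initial covariance makes $g$ smooth there. The explicit criteria for (5) in terms of $\Pi_0$ in [6, Theorem 2] are not needed for Theorem 1 and have not been reproved here. It would be interesting to carry the argument over to Markov jump systems, for which the existence of an optimal control is taken as an assumption in [15].
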